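# The Sketching Complexity of Pattern Matching over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a text of length $n$, over an alphabet of at least $n$ letters, can be compressed if one must later decide whether a given pattern occurs in it. The decision uses only a public-coin sketch and may err with constant probability. For exact matching with patterns of all lengths, $\Theta(1)$ bits per letter are necessary and sufficient. For any fixed number $k\ge1$ of mismatches or edits, the answer is $\Theta\big((\log n)^{k/(k+1)}(\log\log n)^{1/(k+1)}\big)$ bits per letter. For $k$ mismatches against a dictionary of $n$ strings of length at least $\sqrt{\log n}$, it is $\Theta\big((\log n)^{1-2^{-k}}(\log\log n)^{2^{-k}}\big)$ bits per string. The upper bounds hold for every alphabet.

## 1 Introduction

A searchable representation of a text is usually a lossless one. If the user only needs to know whether a pattern occurs, and accepts a small probability of error, one may hope to store much less. For sets this hope is realized by the Bloom filter [4], which spends a constant number of bits per key however long the keys are.

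Bar-Yossef, Jayram, Krauthgamer, and Kumar [1] asked whether a text can be compressed in this way. They proved that a sketch supporting exact pattern matching needs $\Omega(n)$ bits for texts of length $n$. For binary texts this rules out any saving beyond a constant factor.

Many texts, however, are sequences of words, identifiers, or measurements. A letter then takes $\Theta(\log n)$ bits or more, and the bound of [1] leaves room for as large a saving as Bloom filters give for sets. The difficulty is that a text has quadratically many substrings, and far more patterns occur in it once errors are allowed. In this paper we find the optimal sketch size over large alphabets for every fixed number of errors. As in [1], randomness is shared, the error probability is per query, and we measure size rather than running time.

**Results.** Our upper bounds hold for all alphabets, and our lower bounds for alphabets of at least $n$ letters. Unless we say otherwise, $k$ is a constant.

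Our first main result is that lossy compression does help. A sketch of $O(n)$ bits answers exact queries of all lengths, with no false negatives. With $k\ge1$ mismatches, or $k\ge 1$ edits, the optimal size is
$$\Theta\big(n\,(\log n)^{k/(k+1)}(\log\log n)^{1/(k+1)}\big).$$
Thus a single error raises the cost of a letter from $\Theta(1)$ to $\Theta(\sqrt{\log n\log\log n})$ bits. For $k\ge1$ mismatches we also find the optimal size for each pattern length $k<m\le n/2$ that is known in advance:
$$\Theta\Big(n\cdot\min\Big\{m^k\log m,\ 1+\frac{\log n}{m}\Big\}\Big).$$
The saving disappears when the number of mismatches grows. For fixed $\varepsilon>0$ and $\log^\varepsilon n\le k\le n/2$, some pattern length requires $\Omega(n\log n)$ bits. Section 3 contains these results.

Our second main result concerns Bloom filters that tolerate errors. The input is a dictionary of $n$ strings of length $m$, and a query asks whether one of them is within Hamming distance $k\ge1$ of a given string. For $m\ge\sqrt{\log n}$ the optimal size is
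$$\Theta\big(n\,(\log n)^{1-2^{-k}}(\log\log n)^{2^{-k}}\big).$$
The upper bound has no false negatives, while the lower bound allows two-sided error. For $k\ge2$, therefore, $n$ arbitrary strings are asymptotically harder to sketch than all the substrings of a text of length $n$. This is proved in Section 4.

**Techniques.** Short and long patterns need different sketches. For patterns of length at most $\ell$ we record which letters can follow certain minimal contexts. A telescoping count shows that $O(n\ell^k)$ records serve all these lengths together.

For longer patterns we hash each letter to a few bits. Hashing alone fails, since many substrings may come close to matching. We show that $O(n\log n/\ell)$ further bits reveal every letter at which two nearly equal contexts of length $\ell$ continue differently. For mismatches, it then suffices to catch the errors of two reference substrings. Balancing the two sketches gives the exponent $k/(k+1)$.

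For dictionaries, each mismatch is either guessed by the decoder or anticipated by the encoder. The best division of this work is at a different threshold for each of the $k$ mismatches, which gives the exponent $1-2^{-k}$.

All our superlinear lower bounds come from one packing lemma. It shows that suitably overlapping projections of a random table are, up to a constant factor, as expensive to store as independent Bloom filters.

**Related work.** For exact matching and one known pattern length, a Bloom filter of the substrings takes $O(n)$ bits. Inserting copies of the keys with wildcards, as Manber and Wu [19] do for one error, gives $O(nm^k\log m)$ bits. For fixed $k\ge1$ and worst-case $m$, we know of no earlier bounds better than $\Omega(n)$ and $O(n\log n)$, for texts or for dictionaries. Distance-sensitive Bloom filters [16, 13] are the closest work on dictionaries. They concentrate on the version with a gap between the accepted and rejected distances.

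Compressed indexes [10] and indexes with errors [8, 3] retain the whole text. Weak prefix search [2] does not, but may answer arbitrarily on absent patterns. The lossy index of [20] counts occurrences with additive error. In the communication problem of [17], the sender knows the pattern as well as the text.

We borrow several ideas. The telescoping count is the classical count of special factors [6], extended to wildcards. Anchoring approximate matches at synchronizing positions [15] and at deviations from a period follows [7]. Inferring letters from a graph of equalities appears in [17]. Our dictionary sketch builds on errata trees [8] and blind trie search [9].

## 2 Preliminaries

### 2.1 Communication complexity

We work with one-way protocols. Alice and Bob share an unlimited random string, Alice sends a sketch of her input, and Bob must answer correctly with probability at least $2/3$ on every pair of inputs. The cost is the maximum length of the sketch. Repetition reduces the error to any positive constant at the price of a constant factor.

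We use two known lower bounds. In the *indexing* problem, Alice has $t$ bits and Bob wants one of them. This requires $\Omega(t)$ bits [18]. By [1, Theorem 1], exact matching of binary patterns of length $m$ in binary texts of length $n$ requires $\Omega(n-m)$ bits whenever $2\log n\le m\le n$.

We also use two standard hashing tools.

**Fact 1 (perfect hashing [12]).** *Given $t$ keys from a universe of size $u$, some function from the universe to $[t]$ that is bijective on the keys can be described in $O(t+\log\log u)$ bits.*

At the same asymptotic cost Alice can attach one bit to each key. Bob then reads the correct bit for a key, and an arbitrary bit otherwise.

**Fact 2 (filters [4, 5]).** *For $0<\varepsilon\le1/2$, a set of at most $t$ keys has a sketch of $O(t\log(1/\varepsilon))$ bits that accepts every key, and accepts any fixed non-key with probability at most $\varepsilon$.*

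### 2.2 Pattern matching and dictionary matching

Let $\Sigma$ be a finite alphabet and let $\mathrm{HD}$ denote Hamming distance. We write $x[i,j]$ for $x_i\cdots x_j$, and call a substring at a given position a *window*.

In $\mathrm{PM}_{n,m,k}$, Alice has a text $x\in\Sigma^n$ and Bob has a pattern $y\in\Sigma^m$. Bob must decide whether some window of length $m$ is within Hamming distance $k$ of $y$. In $\mathrm{PM}_{n,*,k}$, the length of $y$ is arbitrary and unknown to Alice. The problem $\mathrm{PM}^{\mathrm{ed}}_{n,*,k}$ asks instead whether some window, of any length, is within edit distance $k$ of $y$. In $\mathrm{DM}_{n,m,k}$, Alice has a set of at most $n$ strings in $\Sigma^m$, and Bob must decide whether one of them is within Hamming distance $k$ of his string $y\in\Sigma^m$.

A *template* is a string over $\Sigma\cup\{?\}$ with at most $k$ wildcards "?". It *occurs* in $x$ if it agrees, outside its wildcards, with a window of the same length. The *templates of $y$* are obtained by at most $k$ operations. For Hamming distance, an operation replaces a letter by a wildcard. For edit distance, it may also delete a letter or insert a wildcard. In both cases $y$ has $O(m^k)$ templates, and the answer is positive exactly when one of them occurs.

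**Fact 3 (synchronizing sets [15, Definition 3.1 and Proposition 8.10]).** *For every text $x$ of length $n$ and integer $1\le\tau\le n/2$, there is a set $S\subseteq[n-2\tau+1]$ of size $O(n/\tau)$ with two properties. Whether $i\in S$ depends only on the string $x[i,i+2\tau-1]$. If the shortest period of $x[i,i+3\tau-2]$ exceeds $\tau/3$, then $S$ meets $[i,i+\tau-1]$.*

**Notation.** Logarithms are binary, and
$$L=\log n,\qquad \lambda=\log\log n,\qquad \rho=L/\lambda .$$
Except in Theorem 3, $k$ is fixed and hidden constants depend only on $k$. We assume throughout that $n$ is sufficiently large.

## 3 Pattern matching with $k$ errors

We give separate sketches for short and long patterns, and then show that their combination is optimal.

### 3.1 Upper bounds

Patterns longer than $n+k$ can be rejected at once. A random map from $\Sigma$ to $[n^3]$ preserves all matches, and it is injective on the letters of $x$ and $y$ with probability $1-O(1/n)$. We may therefore assume $\Sigma=[n^3]$.

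**Proposition 1.** *For $k\ge0$ and $2\le\ell\le n$, there is a sketch of size $O(n\ell^k(1+k\log\ell))$ that handles all patterns of length at most $\ell$, with $k$ mismatches or $k$ edits. It has no false negatives.*

*Proof.* Let $W$ be the set of templates of length at most $\ell+k$ that occur in $x$. For $w\in W$, let $R(w)$ be the set of letters that follow an occurrence of $w$, where an end marker follows the last letter of $x$. Define $R'(w)$ in the same way for preceding letters. These sets are nonempty. Call $w$ *branching* if $|R(w)|\ge2$.

Fix a set of wildcard positions. Let $p_j\le n$ count the occurring templates of length $j$ with exactly these wildcards. At most one of them occurs at the end of $x$, so their values of $|R(w)|-1$ add up to at most $p_{j+1}-p_j+1$. The sum over $j$ telescopes to $O(n)$. There are $O(\ell^k)$ sets of wildcard positions, and the same argument applies to the reversed text. Hence
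$$\sum_{w\in W}(|R(w)|-1)=O(n\ell^k),\qquad \sum_{w\in W}(|R'(w)|-1)=O(n\ell^k).\tag{1}$$
In particular, there are $O(n\ell^k)$ branching templates.

Let $C$ consist of the empty template and all $aw\in W$ with $w$ branching and $a\in\Sigma\cup\{?\}$. Let $Z$ consist of all $wb\in W$ with $w\in C$ and $b\in\Sigma\cup\{?\}$. By (1),
$$|C|\le1+\sum_{w\text{ branching}}(|R'(w)|+1)=O(n\ell^k),\qquad |Z|\le\sum_{w\in C}(|R(w)|+1)=O(n\ell^k).$$
Using Fact 1, Alice attaches to each member of $C$ a bit saying whether it is branching. She also sends a filter for $Z$ with error $\varepsilon$.

Bob tests a template $v$ as follows. For each $0\le j<|v|$ he looks up the suffixes of $v[1,j]$ in order of increasing length, starting with the empty one. He stops at the first suffix reported as non-branching, or at $v[1,j]$ itself. Call this suffix $w_j$. He accepts $v$ if the filter accepts $w_jv_{j+1}$ for every $j$.

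Suppose that $v[1,j]$ occurs. By induction every suffix looked up is in $C$, so the reports are correct. Either $w_j=v[1,j]$, or $R(w_j)$ is a singleton containing $R(v[1,j])$. In both cases the two sets are equal. Thus $v[1,j+1]$ occurs if and only if $w_jv_{j+1}\in Z$.

It follows that an occurring template is always accepted. If $v$ does not occur, its longest occurring prefix produces a fixed non-member of $Z$, so $v$ is accepted with probability at most $\varepsilon$. Bob tests all $O(\ell^k)$ templates of $y$, and $\log(1/\varepsilon)=O(1+k\log\ell)$ suffices for a union bound. ∎

**Proposition 2.** *Let $3(2k+1)\le\ell\le n$. There is a sketch of size $O(n+nL/\ell)$ from which Bob can list all $k$-mismatch occurrences of a pattern of any length $m\ge3\ell$. There is a sketch of size $O(n\log\ell+nL/\ell)$ that handles $k$ edits for all lengths $m\ge3\ell+k$.*

*Proof.* Put $K=2k$. Call a position $i>\ell$ *contested* if there is a position $j>\ell$ with
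$$\mathrm{HD}(x[i-\ell,i-1],\,x[j-\ell,j-1])\le K\quad\text{and}\quad x_i\ne x_j .$$
There may be $\Omega(n)$ contested positions, but their letters have a short description.

**Lemma 1.** *With $O(nL/\ell)$ bits, Alice can give Bob the letters of $x$ on a set of positions that includes all contested ones.*

*Proof.* Let $\tau=\lfloor\ell/(3K+3)\rfloor$. A *run* is a window of length at least $3\tau-1$, with shortest period $p\le\tau/3$, that cannot be extended with period $p$. By the periodicity lemma [11], distinct runs overlap in fewer than $\tau$ positions. So there are $O(n/\tau)$ runs.

The *root* of a run is the lexicographically least rotation of its first $p$ letters. Its *continuation* is its periodic extension to the right. A *deviation* is a position where $x$ differs from the continuation. The *anchors* are the positions in the set of Fact 3, together with the first $K+1$ deviations of each run (all of them, if there are fewer). There are $O(n/\ell)$ anchors.

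For each run Alice sends its endpoints, its period, a name for its root, and its phase relative to the root. Equal roots get equal names. She lists the first $K+1$ deviations, each with the letter of $x$ and the letter of the continuation. She does not send the roots themselves.

Give each pair of anchors $a,b$ the weight
$$\max\{t\ge0:\ a+t\le n,\ b+t\le n,\ \mathrm{HD}(x[a,a+t-1],x[b,b+t-1])\le K\}.$$
Alice sends a maximum-weight spanning tree on the anchors, with its weights. For each tree edge $ab$ she lists the offsets $t$, up to its weight, at which $x_{a+t}\ne x_{b+t}$, together with both letters. There are at most $K+1$ such offsets per edge. The whole message has $O(nL/\ell)$ bits.

Let $i$ be contested, with witness $j$. Suppose first that $i-t$ and $j-t$ are both anchors for some $0\le t\le\ell$. This pair has weight at least $t$, and hence so does every edge of the tree path joining them. Bob can therefore see where the letter at offset $t$ changes along the path. It changes at least once, since $x_i\ne x_j$, and the first change reveals $x_i$. Bob makes this deduction for all paths and offsets to which it applies.

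In general, the two contexts share an aligned substring $U$ of length $3\tau-1$. Say it starts at $i'=i-t^*$ and at $j'=j-t^*$. If its shortest period exceeds $\tau/3$, Fact 3 gives aligned anchors inside the two copies, and we are done.

Otherwise the two copies lie in runs with the same root. For every $t\ge0$, their continuations at $i'+t$ and $j'+t$ use the same position of that root. Call $t\in[0,t^*]$ *bad* if at least one of these two positions is a deviation of its run. Note that $t^*$ is bad.

Consider the $K+1$ smallest bad offsets, or all of them if there are fewer. Every deviation at these offsets is an anchor. If one of the offsets is a deviation on both sides, we again have aligned anchors. If not, each of them is a mismatch between the two sides. Only $K$ mismatches can precede $t^*$, so $t^*$ is among these offsets.

Now either $i$ or $j$ is a listed deviation. In the first case $x_i$ was sent. In the second, at most $K$ deviations of its run precede $i$, so Bob sees from the list that $x_i$ follows the continuation. The required letter of the root was sent with $j$. ∎

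Alice applies Lemma 1 to $x$ and to its reverse. She also cuts $x$ into blocks of length $\ell$ and sends an $O(L)$-bit random hash of each complete block. Only $n^{O(1)}$ strings are within edit distance $k$ of a substring of $y$. So, with probability $1-O(1/n)$, Bob identifies exactly which blocks are such strings and learns their letters. Assume that this happens. Finally, Alice sends $g(x_1),\dots,g(x_n)$ for an independent random function $g:\Sigma\to[h]$.

A mismatch between $x_i$ and a letter $b$ is *visible* if Bob knows $x_i$, or if $g(x_i)\ne g(b)$. The *middle* of a window is what remains after removing $\ell$ letters from each end. It is covered by blocks contained in the window, so Bob knows the middle of every true occurrence.

*Mismatches.* Bob reports each window of length $m$ whose middle he knows and which has at most $k$ visible mismatches with $y$. All true occurrences are reported.

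The *right list* of a window consists of its first $k+1$ mismatches in positions $[\ell+1,m]$, or all of them if there are fewer. Let $u^*$ be a window whose $(k+1)$-st mismatch in this range comes as late as possible, counting a missing one as infinity. This choice does not depend on $g$. With probability at least $1-(k+1)/h$, we have $g(u^*_s)\ne g(y_s)$ throughout the right list of $u^*$.

We claim that the right list of every window $u$ with a known middle is then visible. Let $s$ be in that list. If $s\le2\ell$, it lies in the middle. Otherwise both $u$ and $u^*$ have at most $k$ mismatches with $y$ in $[s-\ell,s-1]$. If $u_s\ne u^*_s$, the position of $u_s$ is contested and Bob knows its letter. If $u_s=u^*_s$, then $s$ is in the right list of $u^*$, and $g$ exposes the mismatch.

The same argument applies to *left lists*, which consist of the last $k+1$ mismatches in $[1,m-\ell]$. Either one of the two lists of a window has $k+1$ elements, or together they contain all its mismatches. So no false occurrence is reported. We take $h=20(k+1)$.

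*Edits.* Bob accepts if some template $v$ of $y$ has no visible mismatch with some window of length $|v|$ whose middle he knows. True occurrences are accepted.

Suppose that $v$ matches the middle of a window but not the whole window. By symmetry, assume there is a mismatch among the last $\ell$ positions. Let $v'$ and $u$ be the last $2\ell$ symbols of $v$ and of the window. Since $|v|\ge3\ell$, their first mismatch is at some $s>\ell$.

Let $u^*$ be a window of length $2\ell$ that matches the longest possible prefix of $v'$. Both $u$ and $u^*$ match $v'[1,s-1]$, so they differ there in at most $k$ places. Either $u_s\ne u^*_s$ and Bob knows $u_s$, or $u_s=u^*_s$ and $s$ is the first mismatch of $u^*$. It therefore suffices that $g$ separate one pair of letters for each possible $v'$. Only operations near the last $2\ell+k$ letters of $y$ affect $v'$, so there are $O(\ell^k)$ possibilities. We take $h=O(\ell^k)$. ∎

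**Theorem 1.** *Over every alphabet, $\mathrm{PM}_{n,*,0}$ has a sketch of size $O(n)$ with no false negatives. For fixed $k\ge1$:*

*(a) $\mathrm{PM}_{n,m,k}$ has a sketch of size $O(n\min\{m^k\log m,\,1+L/m\})$ for all $k<m\le n$;*

*(b) $\mathrm{PM}_{n,*,k}$ and $\mathrm{PM}^{\mathrm{ed}}_{n,*,k}$ have sketches of size $O(nL^{k/(k+1)}\lambda^{1/(k+1)})$.*

*Proof.* For $k=0$, use Proposition 1 with $\ell=n$. For (a), use the better of Proposition 1 with $\ell=m$ and Proposition 2 with $\ell=\lfloor m/3\rfloor$. If $m$ is too small for the latter, the former gives $O(n)$. For (b), let $\ell=\lceil\rho^{1/(k+1)}\rceil$. Alice sends the sketch of Proposition 2, and that of Proposition 1 for lengths up to $3\ell+k$. The total size is $O(n\ell^k\log\ell+nL/\ell)$. ∎

### 3.2 Lower bounds

We first prove a lower bound for a problem about tables. It will be used for texts here and for dictionaries in Section 4.

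Let $I$ be a set of coordinates with alphabets $\Sigma_i$, and write $\mathrm{vol}(A)=\prod_{i\in A}|\Sigma_i|$. Fix a nonempty family of subsets of $I$, called *frames*. In each frame $G$ designate $d$ *free* coordinates. The sets $G\setminus\{j\}$, with $j$ free in $G$, are called *shapes*. Let $E$ be $d$ times the number of frames.

In the *table problem*, Alice has $N$ records from $\prod_{i\in I}\Sigma_i$. Bob has a *query*, which consists of a frame $G$ and an assignment $q$ to its coordinates. He must decide whether some record differs from $q$ in at most one coordinate of $G$.

**Lemma 2.** *Suppose that $d\ge32$ and that, for some integers $B$ and $V$:*

*(i) the $E$ shapes are distinct, each has volume $V$, and every free coordinate has $B$ letters;*

*(ii) $\sum_{i\in G}|\Sigma_i|\le3dB$ for every frame $G$;*

*(iii) every $A\subseteq I$ that contains $r\ge2$ shapes satisfies $\mathrm{vol}(A)\ge2^{|I|}d^{\,r}V$;*

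*(iv) $V\ge100d$ and $B\ge4\log(8EV)$.*

*Then the table problem with $N=\lfloor V/(100d)\rfloor$ requires a sketch of size $\Omega(NE\log d)$, where the hidden constant is absolute.*

*Proof.* A *line* is an assignment to the coordinates of a shape $G\setminus\{j\}$. We identify it with the $B$ queries on $G$ that extend it. There are $EV$ lines and $EVB/d$ queries. Each record determines $E$ lines. For a table $X$, let $\Phi(X)$ be the set of lines of its records. All queries on these lines are positive.

A record is *near* a line if it disagrees with the line in at most one coordinate of its shape. A possible record is *$X$-popular* if at least $E/4$ of its lines are in $\Phi(X)$. Call $X$ *typical* if:

- (a) at most a fraction $8d^{-E/8}$ of all possible records are $X$-popular;
- (b) $|\Phi(X)|\ge3NE/4$;
- (c) at most $B/4$ records of $X$ are near any one line.

Let $X$ consist of $N$ independent uniform records. We show that it is typical with probability at least $0.7$.

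For (a), fix a record $z$, and let $r$ be the number of lines it shares with a uniform record. We have $\Pr(r\ge1)\le E/V$. The set of coordinates where the two records agree equals a given $A$ with probability at most $1/\mathrm{vol}(A)$. By (iii), the sets with $r\ge2$ contribute at most $1/V$ in total to $\mathbb E[d^{\,r}]$. Hence
$$\mathbb E[d^{\,r}]\le1+\frac{dE}V+\frac1V\le e^{2dE/V}.$$
By independence and Markov's inequality, $z$ is $X$-popular with probability at most $e^{E/50}d^{-E/4}\le d^{-E/8}$. So (a) fails with probability at most $1/8$.

For (b), the expected number of coincidences between lines of different records is at most $EN^2/(2V)\le NE/200$. So (b) fails with probability at most $1/50$.

For (c), condition (ii) shows that a uniform record is near a given line with probability at most $3dB/V$. The number of near records is binomial with mean at most $0.03B$. By a Chernoff bound it reaches $B/4$ with probability at most $2^{-B/4}$. By (iv) and a union bound, (c) fails with probability at most $1/8$.

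Next let $X$ and $X'$ be typical, and suppose that fewer than $N/4$ records of $X'$ are $X$-popular. We claim that their answers differ on at least a fraction $1/1600$ of the queries. We have $|\Phi(X')\cap\Phi(X)|\le NE/2$, so at least $NE/4$ lines are in $\Phi(X')\setminus\Phi(X)$.

Take such a line, with free coordinate $j$. Discard each query on it whose $j$-th letter is that of a record of $X$ or $X'$ near the line. At least $B/2$ queries remain. Let $q$ be one of them. Any record of $X$ or $X'$ within distance one of $q$ is near the line, so it differs from $q$ at $j$ and nowhere else in the frame. Thus $q$ is negative for $X$, and it lies on no other line of $\Phi(X')$. This gives $NEB/8$ distinct queries with different answers. Their fraction is $Nd/(8V)\ge1/1600$, as claimed.

For a fixed typical $X$, a random $X'$ has at least $N/4$ records that are $X$-popular with probability at most
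$$2^N\big(8d^{-E/8}\big)^{N/4}\le d^{-NE/64},\tag{2}$$
where we used $E\ge d\ge32$.

Now take any protocol and reduce its error to $10^{-5}$. Fix the coins so that the error on a random table and a uniform query is at most $10^{-5}$. Call a table *good* if it is typical and less than a fraction $1/3200$ of its queries are answered wrongly. A random table is good with probability more than $1/2$.

Two good tables with the same sketch have answers that differ on less than a fraction $1/1600$ of the queries. By the claim and (2), the good tables with any one sketch have total probability at most $d^{-NE/64}$. So there are at least $d^{NE/64}/2$ different sketches. ∎

**Theorem 2.** *Let $k\ge1$ be fixed and let $|\Sigma|\ge n$.*

*(a) For $k<m\le n/2$, $\mathrm{PM}_{n,m,k}$ requires a sketch of size $\Omega(n\min\{m^k\log m,\,1+L/m\})$.*

*(b) $\mathrm{PM}_{n,*,k}$ and $\mathrm{PM}^{\mathrm{ed}}_{n,*,k}$ require sketches of size $\Omega(nL^{k/(k+1)}\lambda^{1/(k+1)})$.*

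*Proof.* We reserve a letter $\#$ that appears only in patterns, and a letter $\bot$ that appears only in texts.

In the two extreme ranges of $m$ we need only $\Omega(n)$. If $m\ge2L+k$, take a binary instance of exact matching with lengths $n-k$ and $m-k$. Append $\bot^k$ to the text and $\#^k$ to the pattern, and apply the bound of [1]. If $m<2k+66$, reduce from indexing on $\lfloor n/m\rfloor$ bits. Alice encodes bit $i$ as $a_i^m$ or $\bot^m$, where the letters $a_i$ are distinct, and Bob asks for $a_i^m$.

Assume now that $2k+66\le m<2L+k$. Let $\mu$ be the largest even integer with $\mu\le m$ and $\mu^{k+1}\log\mu\le L/20$. Then $\mu\ge2k+66$. Set
$$I=[2\mu],\qquad d=\mu/2-1,\qquad B=\big\lfloor(nd/m)^{1/(\mu-k)}\big\rfloor .$$
The coordinates get disjoint alphabets of size $B$, which use $o(n)$ letters in total. Note that
$$\log B\ge L/(2\mu)\ge10\mu^k\log\mu.\tag{3}$$
For each *offset* $o\in[0,\mu-1]$ and each $H\subseteq[o+2,o+\mu/2]$ of size $k-1$, we form the frame $[o+1,o+\mu]\setminus H$. Its free coordinates are $[o+\mu/2+1,o+\mu-1]$.

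A shape determines $o$, $H$, and the omitted free coordinate. So (i) holds, with $E=\Theta(\mu^{k+1})$ and $V=B^{\mu-k}$. Since $B\ge\mu$, rounding $B$ loses only a constant factor in $V$. Thus $N=\Theta(n/m)$ and $N\le n/(100m)$. Condition (ii) holds since $\mu\le3d$. Condition (iv) follows from (3) and $\mu\le\sqrt L$.

For (iii), suppose that $A$ contains $r\ge2$ shapes, having $t$ different offsets. Put $a=|A|-(\mu-k)$, so that $a\ge1$. A shape with offset $o$ has last element $o+\mu$. Hence, besides a shape of smallest offset, $A$ has at least $t-1$ further elements. Therefore $t\le2a$ and $r\le2a\mu^k$. By (3), $\mathrm{vol}(A)/V=B^a\ge2^{2\mu}d^{\,r}$.

Lemma 2 now gives the bound
$$\Omega\big((n/m)\,\mu^{k+1}\log\mu\big)=\Omega\big(n\min\{m^k\log m,\ L/m\}\big).$$
In the present range of $m$, this is the bound in (a).

It remains to encode the table problem. With a new filler letter $\diamond$, Alice turns each record $z$ into the *piece*
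$$z[1,\mu]\ \diamond^{m-\mu}\ z[\mu+1,2\mu].$$
She concatenates the pieces and pads with $\bot$ to length $n$. Bob sets $q_i=\#$ for $i\in H$ and forms the pattern
$$q[o+1,\mu]\ \diamond^{m-\mu}\ q[\mu+1,o+\mu],$$
which has length $m$. A positive query gives an occurrence with at most $k$ mismatches.

Conversely, consider an occurrence with at most $k$ edits. The letters $\#$ cost $k-1$ edits, so all but at most one of the letters of the query are matched. Letters of $\Sigma_i$ appear at only one position of a piece. Matching two query letters in different pieces would therefore need at least $m+\mu>k$ insertions or deletions. So they are all matched in one piece, and the query is positive.

The reduction is thus valid for both distances. Part (b) follows by taking $m=\lceil\rho^{1/(k+1)}\rceil$. ∎

With more mismatches, even sending $O(\log n)$ bits for each letter is optimal.

**Theorem 3.** *Fix $\varepsilon>0$. If $|\Sigma|\ge n$ and $L^\varepsilon\le k\le n/2$, then for some $m$ the problem $\mathrm{PM}_{n,m,k}$ requires a sketch of size $\Omega(nL)$. The hidden constant depends only on $\varepsilon$.*

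*Proof.* Fix an integer $d\ge\max\{32,\,2+2/\varepsilon\}$. Let
$$\mu=\big\lfloor(L/(8d^3))^{1/(d-2)}\big\rfloor,\qquad B=\big\lfloor(n/\mu)^{1/(d-1)}\big\rfloor .$$
Then $d\mu\le k$ and $\log B\ge L/d$. Take $I=[d]\times\mathbb Z_\mu$, with disjoint alphabets of size $B$. The frames are the sets $\{(1,s_1),\dots,(d,s_d)\}$ with $s_1+\dots+s_d=0$, and all their coordinates are free. Conditions (i), (ii), and (iv) hold with $E=d\mu^{d-1}$ and $V=B^{d-1}=\Theta(n/\mu)$.

Suppose that $A$ contains $r\ge2$ shapes, and put $a=|A|-d+1\ge1$. Each coordinate lies in $(d-1)\mu^{d-2}$ shapes, and each shape has $d-1$ coordinates. So $r\le|A|\mu^{d-2}\le ad\mu^{d-2}$, and
$$|I|+r\log d\le2ad^2\mu^{d-2}\le a\log B .$$
This is (iii). Lemma 2 gives the bound $\Omega(n\mu^{d-2})=\Omega(nL)$.

Alice concatenates her records, which take at most $n/100$ letters, and pads with $\bot$. Bob's pattern has length $m=k+d-1$. It holds the $d$ query letters at their positions within a record, and $\#$ everywhere else. A $k$-mismatch occurrence matches at least $d-1$ query letters, so it starts at the beginning of a record. It exists exactly when the query is positive. ∎

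## 4 Dictionary matching

In the hard texts above, all coordinates carry the same amount of information. A dictionary is charged per string rather than per letter. We can therefore use $k$ groups of coordinates at very different scales, and this makes the problem harder.

**Theorem 4.** *For fixed $k\ge1$, $|\Sigma|\ge n$, and $m\ge\sqrt L$, the problem $\mathrm{DM}_{n,m,k}$ requires a sketch of size $\Omega(nL^{1-2^{-k}}\lambda^{2^{-k}})$.*

*Proof.* For $t\in[k]$ put
$$a_t=\big\lfloor\rho^{2^{-t}}/(8k)\big\rfloor,\qquad b_t=\lceil2\lambda\rceil\,a_1\cdots a_t .$$
Then $a_tb_t\le L/(8k)$. Let $I$ be the union of disjoint groups $I_1,\dots,I_k$, where $I_t$ has $a_t$ coordinates with $B_t$ letters each.

A frame omits one coordinate from each of $I_1,\dots,I_{k-1}$. Its free coordinates are $I_k$, so $d=a_k$. A shape thus omits one coordinate from every group. Condition (i) holds with $B=B_k$ and
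$$E=a_1\cdots a_k=\Theta(\rho^{1-2^{-k}}),\qquad V=\prod_tB_t^{a_t-1}.$$
Set $B_t=2^{b_t}$ for $t<k$, and let $B_k$ be the largest integer for which $V\le nd$. The first $k-1$ groups contribute a factor of at most $n^{1/8}$ to $V$. Hence $B_k\ge2^{b_k}$, $V=\Theta(nd)$, and $\Omega(n)\le N\le n$. Condition (iv) follows. Condition (ii) is immediate for $k=1$. For $k\ge2$ it follows from $|I|B_{k-1}\le B_{k-1}^2\le B_k$.

A set $A$ containing $r\ge2$ shapes must contain a whole group. Let $I_t$ be the last such group. Then $r\le a_1\cdots a_t$ and $\mathrm{vol}(A)\ge B_tV$. Since $|I|\le\lambda a_1$ and $\log d\le\lambda$, we have $b_t\ge|I|+r\log d$. This proves (iii), and Lemma 2 gives the bound $\Omega(n\lambda\rho^{1-2^{-k}})$.

Alice's records form her dictionary. Bob fills the $k-1$ coordinates outside his frame with an unused letter $\#$. Since $|I|\le\sqrt L$, both can pad their strings to length $m$ with a common letter. ∎

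**Theorem 5.** *For fixed $k\ge1$, every alphabet, and every $m$, the problem $\mathrm{DM}_{n,m,k}$ has a sketch of size $O(nL^{1-2^{-k}}\lambda^{2^{-k}})$ with no false negatives.*

*Proof.* We start with a standard reduction (cf. [14]). Throw the positions at random into $b$ classes, and replace the restriction of a string to each class by a random hash value in $[b]$. Hamming distances do not increase. A distance above $k$ stays above $k$, except with probability at most $(k+1)^2/b$.

Taking $b=n^2$ lets us assume $m=|\Sigma|=n^2$. Taking $h$ independent copies with $b=2(k+1)^2$ gives an $O(h)$-bit *fingerprint* of a string $z$. Bob's string $y$ always passes this fingerprint if $\mathrm{HD}(z,y)\le k$, and otherwise passes with probability at most $2^{-h}$. The rest of the sketch directs Bob to a small number of fingerprints.

*Clusters.* Partition the positions at random into $k+1$ classes. For each class, divide the dictionary into *clusters* of strings that agree on that class. Two strings at distance more than $\Delta=\lceil3(k+1)\ln n\rceil$ agree on a given class with probability at most $n^{-3}$. So all clusters have diameter at most $\Delta$, except with probability $O(1/n)$. In the exceptional case Alice tells Bob to accept.

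For each class, Alice orders the clusters by a perfect hash function of their common restrictions and sends this function. This costs $O(n)$ bits and gives Bob one cluster per class. A string within distance $k$ of $y$ agrees with $y$ on some class, so it lies in one of his clusters. It now suffices to sketch each cluster $Y$ with $O(|Y|\lambda\rho^{1-2^{-k}})$ bits, no false negatives, and false positive probability $o(1)$.

If $|Y|\le L^2$, Alice sends an $O(\lambda)$-bit fingerprint of each member. Otherwise she picks a center $c\in Y$. Fix a greedy coloring of $\Sigma^m$ in which distinct strings within distance $2(\Delta+k)$ have different colors. Alice sends the color of $c$, using $O(L^2)=O(|Y|)$ bits.

Bob looks for the unique string of that color within distance $\Delta+k$ of $y$, and rejects the cluster if there is none. If $y$ is within distance $k$ of a member of $Y$, he recovers $c$. Our bound on false positives will hold whichever center he finds.

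*Words and probes.* The *word* of a string $z$ lists the pairs $(i,z_i)$ with $z_i\ne c_i$ in increasing order of $i$, followed by an end marker. The words of $y$ and of all members of $Y$ have length $O(L)$. To *blur* a pair $(i,a)$ is to replace it by $(i,?)$ or by $(?,?)$.

A *probe* is obtained from the word of $y$ by at most $k$ operations. An operation deletes an original pair, replaces an original pair $(i,a)$ by $(i,?)$, or inserts $(?,?)$. There are $O(L^k)$ probes. We have
$$\mathrm{HD}(z,y)\le k\iff\text{some probe is obtained by blurring pairs of the word of }z.\tag{4}$$
For the forward direction, the three operations handle the mismatches with $z_i=c_i$, with $z_i\ne c_i\ne y_i$, and with $y_i=c_i$, respectively. For the converse, the unblurred pairs belong to both words, and each operation accounts for at most one position where $z$ and $y$ differ.

*The sketch.* For $0\le j\le k$ let $\theta_j=\lambda\rho^{1-2^{-j}}$. Alice builds sets $W_k,W_{k-1},\dots,W_0$ of partly blurred words. Each word has an *origin* in $Y$, from whose word it was obtained by blurring. The set $W_k$ consists of the words of the members of $Y$.

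Position $t$ of $u\in W_j$ is *light* if, among the words of $W_j$ that begin with $u[1,t-1]$, at most a fraction $2^{-\theta_j}$ begin with $u[1,t]$. A word has at most $(\log|W_j|)/\theta_j$ light positions. The set $W_{j-1}$ consists of all words obtained from a word of $W_j$ by blurring one light, previously unblurred pair, in either way. Origins are inherited, and duplicates are removed arbitrarily. Every word of $W_j$ has exactly $k-j$ blurred pairs.

Since $|W_j|\le n(2\Delta)^k$, we have $\log|W_j|=O(L)$. So $|W_{j-1}|=O(|W_j|\,\rho^{2^{-j}})$, and
$$|W_j|=O\big(|Y|\rho^{2^{-j}-2^{-k}}\big),\qquad |W_j|\,\theta_j=O\big(|Y|\lambda\rho^{1-2^{-k}}\big).\tag{5}$$

For each $j$, Alice sends the compacted trie of $W_j$ without its edge labels. Blurred pairs count as ordinary symbols in this trie. She adds three kinds of information:

- At each branching node, its string depth and a perfect hash function taking the first symbol of each outgoing edge to that edge.
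- On each such edge, a bit saying whether its first position is light.
- At each leaf, a fingerprint of the origin, with $h$ a sufficiently large constant multiple of $\theta_j$.

The symbols come from a universe of size $n^{O(1)}$, and the depths are $O(L)$. By Fact 1, everything but the fingerprints costs $O(\lambda)$ bits per leaf. Since $\theta_j\ge\lambda$, the total size is as required by (5).

*The search.* Bob runs every probe $v$ through every trie. At a branching node of string depth $t-1$ he stops if $|v|<t$, and otherwise follows the edge to which $v_t$ is hashed. If $v_t$ is blurred, he also follows all non-light edges, of which there are fewer than $2^{\theta_j}$. He accepts if $y$ passes the fingerprint at some leaf that he reaches.

A probe has at most $k$ blurred pairs. In the trie of $W_j$, Bob therefore reaches at most $O(L^k)(2^{\theta_j}+1)^k=2^{O(\theta_j)}$ leaves. These leaves do not depend on the coins of the fingerprints. A union bound makes the false positive probability $o(1)$.

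Finally, suppose that $y$ is within distance $k$ of a member of $Y$, and let $v$ be the probe given by (4). Take the smallest $j$ such that $v$ can be obtained from some $u\in W_j$ by blurring zero or more previously unblurred pairs. None of these pairs is light. Indeed, if one were, then $j\ge1$ because $v$ has at most $k$ blurred pairs, and blurring it would give a suitable word of $W_{j-1}$.

At every branching node on the path to $u$, then, either $v$ has the correct symbol, or it has a blurred pair and the correct edge is non-light. So Bob reaches $u$. By (4), the origin of $u$ is within distance $k$ of $y$, and Bob accepts. ∎

**Remark.** The texts in Theorem 2(b) use an alphabet with $\log|\Sigma|=O(L^{k/(k+1)}\lambda^{1/(k+1)})$. Over that alphabet, storing the text verbatim is optimal up to a constant factor. By Theorem 1, no larger alphabet makes the problem asymptotically harder. We have not determined the complexity for alphabets between constant size and this threshold.

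## References

1. Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. The sketching complexity of pattern matching. In *Proceedings of APPROX-RANDOM*, 2004.
2. D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Fast prefix search in little space, with applications. In *Proceedings of ESA*, 2010.
3. J. Bibbens, L. Borevitz, and S. McCauley. Space-efficient text indexing with mismatches using function inversion. arXiv:2604.01307, 2026.
4. B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.
5. L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *Proceedings of STOC*, 1978.
6. J. Cassaigne. Complexité et facteurs spéciaux. *Bulletin of the Belgian Mathematical Society*, 4(1):67–88, 1997.
7. P. Charalampopoulos, T. Kociumaka, S. P. Pissis, and J. Radoszewski. Faster algorithms for longest common substring. In *Proceedings of ESA*, 2021.
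8. R. Cole, L.-A. Gottlieb, and M. Lewenstein. Dictionary matching and indexing with errors and don't cares. In *Proceedings of STOC*, 2004.
9. P. Ferragina and R. Grossi. The string B-tree: a new data structure for string search in external memory and its applications. *Journal of the ACM*, 46(2):236–280, 1999.
10. P. Ferragina and G. Manzini. Opportunistic data structures with applications. In *Proceedings of FOCS*, 2000.
11. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 16(1):109–114, 1965.
12. M. L. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 5(1):61–68, 1984.
13. M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen. Distance sensitive Bloom filters without false negatives. In *Proceedings of SODA*, 2017. arXiv:1607.05451.
14. W. Huang, Y. Shi, S. Zhang, and Y. Zhu. The communication complexity of the Hamming distance problem. *Information Processing Letters*, 99(4):149–153, 2006.
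15. D. Kempa and T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. In *Proceedings of STOC*, 2019. arXiv:1904.04228.
16. A. Kirsch and M. Mitzenmacher. Distance-sensitive Bloom filters. In *Proceedings of ALENEX*, 2006.
17. T. Kociumaka, J. Nogler, and P. Wellnitz. On the communication complexity of approximate pattern matching. In *Proceedings of STOC*, 2024. arXiv:2403.18812.
18. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.
19. U. Manber and S. Wu. An algorithm for approximate membership checking with application to password security. *Information Processing Letters*, 50(4):191–197, 1994.
20. A. Orlandi and R. Venturini. Space-efficient substring occurrence estimation. In *Proceedings of PODS*, 2011.
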